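# The regret staircase of many-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud, Gelly and Sebag (2007) study $n$ Bernoulli arms with means drawn uniformly from $[0,1]$ (the easy setting) or from $[0,\epsilon]$ with $\epsilon<1$ (the difficult setting). They leave horizons $N\gg n^2$ to standard UCB algorithms. We prove matching lower and upper bounds on the Bayes regret at such horizons, for $n\to\infty$ and $N$ polynomial in $n$.

In the easy setting the optimal regret is a staircase. For each integer $k\ge1$ it is asymptotic to $kn$ throughout $n^{k+1}\ll N\ll n^{k+2}$, and we compute the shape of each step. No strategy is asymptotically optimal both on a step and on the next plateau.

In the difficult setting, for fixed $\epsilon$ and $N=n^{a+o(1)}$ with $a>2$, the optimal regret is asymptotic to $\frac12(1-\epsilon)(a^2-4)\,n\log^2 n$. One anytime algorithm, which knows only $n$, attains this value. It also attains the easy value when $a>2$ is not an integer.

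## 1 Introduction

A Bernoulli bandit has $n$ arms with unknown success probabilities $p_1,\dots,p_n$. A player who selects arm $a_t$ at time $t$ has regret
$$R(N)=\mathbb E\sum_{t=1}^N\big(\max_i p_i-p_{a_t}\big).$$
Following Teytaud *et al.* (2007), we take the $p_i$ independent and uniform, either on $[0,1]$ (the easy many-armed bandit, EManAB) or on $[0,\epsilon]$ for a fixed $\epsilon\in(0,1)$ (the difficult one, DManAB). The expectation includes this draw. We write $R^*(N)$ for the least regret of a strategy that knows $n$, $N$ and the prior. A strategy is *anytime* if it does not use $N$.

The theorems of Teytaud *et al.* concern infinitely many arms. For finite $n$, their experiments in the easy setting show that leaving an arm at its first failure beats UCB for at least about $n^2$ steps. They regard UCB as the right tool once $N\gg n^2$, and their FAILUCB algorithm runs one method after the other. How long does one failure per arm really suffice, and what is the least possible regret afterwards?

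Our first result answers both questions at all polynomial horizons $N\gg n^2$. Here $u\ll v$ means $u/v\to0$ as $n\to\infty$. For an integer $k\ge1$ and a standard exponential variable $\xi$, put
$$\varphi_k(c)=\sum_{s\ge k}\frac{k}{s(s+1)}\;\mathbb E\min\Big\{1,\ \frac{c\,\xi^{k+2}}{k+2}\binom{s+1}{k+1}\Big\}.$$
This function increases strictly from $\varphi_k(0)=0$ to $1$. In the easy setting we prove
$$\frac{R^*(N)}{n}\to k+\varphi_k(c)\qquad\text{if}\quad \frac N{n^{k+1}}\to\infty\ \text{ and }\ \frac N{n^{k+2}}\to c\in[0,\infty).\tag{1}$$
Every polynomially bounded sequence $N\gg n^2$ has a subsequence of this form. Thus one failure per arm, on average, is enough until $N$ reaches order $n^3$. Two are enough until order $n^4$, and so on.

Our second result concerns anytime strategies in the easy setting. Let $N_1\sim cn^{k+2}$ with $c>0$, and let $n^{k+2}\ll N_2\ll n^{k+3}$. The least value of $(R(N_1)+R(N_2))/n$ for a single strategy tends to $2k+1+\varphi_k(2c)$. Two separately tuned strategies achieve the smaller value $2k+1+\varphi_k(c)$. An unknown horizon therefore has a first-order cost. This cost can be confined to windows around the steps whose multiplicative width grows arbitrarily slowly.

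Our third result is that the difficult setting has no staircase. If $N=n^{a+o(1)}$ with $a>2$, then
$$R^*(N)\sim\tfrac12(1-\epsilon)(a^2-4)\,n\log^2 n.\tag{2}$$
One anytime index rule attains (2) for every fixed $\epsilon<1$. For non-integer $a>2$ it also attains the easy optimum $(\lceil a\rceil-2)n$, whereas the usual kl-UCB rule pays at least $(\lceil a\rceil-o(1))n$.

Section 2 reviews earlier work and fixes notation. Section 3 proves the lower bounds, and Section 4 gives the algorithms that match them. Section 5 compares them with standard index rules.

## 2 State of the art

### 2.1 Few arms and many arms

**Fixed $n$.** Lai (1987) showed that, for regular priors, the optimal Bayes regret is asymptotic to a constant times $\log^2N$. Kaufmann (2018) gives the constant $\frac{n-1}{2(n+1)}$ for the easy setting. This constant is bounded in $n$, so by (1) it does not describe polynomial horizons. Kelly (1981) showed that the optimal discounted Bernoulli policy tends, as the discount factor tends to one, to a rule that plays an arm with the fewest failures. That result anticipates the role of failure counts here.

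**Infinite $n$.** In the easy setting the optimal regret is asymptotic to $\sqrt{2N}$ (Berry *et al.*, 1997; Bonald & Proutière, 2013). Wang *et al.* (2008) obtain $\sqrt N$ up to logarithmic factors, with an anytime algorithm that also covers the difficult setting.

**Growing $n$.** For $N\ge n^2$, the closest Bayesian bounds we know are those of Bayati *et al.* (2020): a lower bound $\Omega(n)$ and an upper bound $O(n\log^2N)$. They also prove $\tilde O(n+N/n)$ for the greedy rule in the easy setting, and Overman & Bayati (2026) extend this to a softmax rule. Chan & Hu (2019) treat normal rewards and uniformly good strategies in a frequentist model. They show that the factor $\log N$ in the bound of Lai & Robbins (1985) becomes $\log(N/n)$. None of these results determines the order of $R^*$ in our regime.

### 2.2 Notation and standard tools

All limits are for $n\to\infty$, with $n^2\le N\le n^A$ for some fixed $A$. Strategies may depend on $n$.

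Put $q_i=1-p_i$, $q^*=\min_iq_i$ and $\Delta_i=q_i-q^*$. We call $\Delta_i$ the *cost* of a play of arm $i$. Let $x_i<y_i$ be the two smallest values among $(q_j)_{j\ne i}$, and put $\mu_i=1-x_i$. We drop the subscript when one arm is under discussion.

Each arm has an infinite table of outcomes, which is read in order. The *count* of an arm is the number of entries already read. Let $F_i(s)$ be the number of failures among the first $s$ entries. Let $\tau_{i,f}$ be the position of the $f$-th failure, with $\tau_{i,0}=0$.

The $\sigma$-field $\mathcal O_i$ is generated by the means and tables of the other arms and by the strategy's randomness. Given $\mathcal O_i$, the number $T_i(t)$ of plays of arm $i$ up to time $t$ is a stopping time for the table of arm $i$.

The Bernoulli divergence is $\mathrm{kl}(u,v)=\int_u^v\frac{r-u}{r(1-r)}\,dr$. It satisfies $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$ and
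$$\mathrm{kl}(u,v')\ge\mathrm{kl}(u,v)+2(v'-v)^2\qquad(u\le v\le v').\tag{3}$$

Let $P_p$ be the law of a table with mean $p$, and let $\hat p_s$ be its empirical mean after $s$ entries. Let $T$ be a bounded stopping time and $E$ an event determined at time $T$. The standard change-of-measure inequality (Kaufmann *et al.*, 2016, Lemma 1) gives
$$\mathbb E_p[T]\,\mathrm{kl}(p,p')\ge P_p(E)\log\frac1{P_{p'}(E)}-\log2.\tag{4}$$
For $d>1$, the deviation inequality of Garivier & Cappé (2011) gives
$$P_p\big(\exists s\le N:\ \hat p_s<p,\ s\,\mathrm{kl}(\hat p_s,p)>d\big)\le e\lceil d\log N\rceil e^{-d}.\tag{5}$$

An event is *negligible* if its probability is smaller than every power of $1/n$. Such an event contributes $o(1)$ to the regret. By Chernoff's bound, the event
$$G=\Big\{\big|\sqrt{F_i(s)/s}-\sqrt{q_i}\big|\le\frac{\log n}{\sqrt s}\ \text{ for all } i\le n,\ 1\le s\le N\Big\}$$
fails with probability at most $2nNe^{-\log^2n}$, which is negligible.

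The remaining facts are specific to the easy setting. There $\mathbb Ex=1/n$, $\mathbb Ey=2/n$, and $nx$ tends in law to $\xi$. Since $F(s)$ is uniform on $\{0,\dots,s\}$, we have $P(\tau_k\ge s)=k/s$ for integers $s\ge k$.

After $s$ entries with $f$ failures, $q$ has posterior density $(s+1)\binom sf q^f(1-q)^{s-f}$. Put
$$w(s,f)=\frac1{f+2}\binom{s+1}{f+1},\qquad W_f=w(\tau_f,f).$$
Integrating the density gives, for $z\in[0,1]$,
$$(1-z)^s\,w(s,f)\,z^{f+2}\le\mathbb E\big[(z-q)^+\mid\text{first $s$ entries}\big]\le w(s,f)\,z^{f+2}.\tag{6}$$
This remains valid when $s$ is a stopping time and $z$ depends on $\mathcal O$ and on the entries read. Note that $w$ increases with $s$, and that $\varphi_k(c)=\mathbb E\min\{1,cW_k\xi^{k+2}\}$ with $\xi$ independent of $W_k$.

## 3 Lower bounds

### 3.1 The easy setting

**Theorem 1: EManAB setting.** *Fix an integer $k\ge1$. The following hold for every sequence of strategies.*

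*(a) If $N/n^{k+1}\to\infty$ and $N/n^{k+2}\to c\in[0,\infty)$, then $\liminf R(N)/n\ge k+\varphi_k(c)$.*

*(b) If $N_1/n^{k+2}\to c\in(0,\infty)$ and $n^{k+2}\ll N_2\ll n^{k+3}$, then*
$$\liminf\frac{R(N_1)+R(N_2)}n\ge2k+1+\varphi_k(2c).$$

**Proof:**

**Step 1: an exact decomposition.** Let $q^{**}$ be the second smallest failure probability. A play of a suboptimal arm $i$ costs $(q^{**}-q^*)+(q_i-q^{**})$. Charge the first part to the best arm and the second part to arm $i$. This gives
$$R(N)=\sum_{i=1}^n\mathbb E\big[(x_i-q_i)^+(N-T_i(N))+(q_i-y_i)^+T_i(N)\big].\tag{7}$$

Fix an integer $L>k$. For a stopping time $T$, Wald's identity gives
$$\mathbb E[(q-y)^+T]\ge\mathbb E[q\,(T\wedge L)]-L\,\mathbb Ey=\mathbb EF(T\wedge L)-2L/n.$$
Define
$$B(T,M)=\mathbb E\big[F(T\wedge L)+M(x-q)^+\mathbf 1\{T\le L\}\big].$$
Each summand of (7) is then at least $B(T_i(N),N-L)-2L/n$.

**Step 2: one arm.** Suppose that $M/n^{k+1}\to\infty$ and $M/n^{k+2}\to c$. We claim that
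$$\liminf_n\ \inf_TB(T,M)\ge k+\varphi_k(c)-\frac{(k+1)^2}{L+1}.\tag{8}$$
Put $M'=M(1-x)^L$. Conditioning at time $T$ and using (6),
$$B(T,M)\ge\mathbb E\big[F(T\wedge L)+M'w(T,F(T))\,x^{F(T)+2}\,\mathbf 1\{T\le L\}\big].$$
On the event $\{\tau_{k+1}\le L\}$ there are three cases.

- If $T<\tau_k$, the integrand is at least $M'x^{k+1}/(k+1)$.
- If $\tau_k\le T<\tau_{k+1}$, it is at least $k+M'W_kx^{k+2}$.
- If $T\ge\tau_{k+1}$, it is at least $k+1$.

The minimum of these three bounds does not involve $T$ and is at most $k+1$. The variable $x$ is independent of the arm's table, and $M'x^{k+1}\to\infty$ in probability. Hence the minimum converges in law, jointly with the table, to $k+\min\{1,cW_k\xi^{k+2}\}$. Since $P(\tau_{k+1}>L)=(k+1)/(L+1)$, we obtain (8). Letting $L\to\infty$ proves (a).

**Step 3: two horizons.** For a given arm, write $T=T_i(N_1)$ and $T'=T_i(N_2)$. The steps before $N_1$ at which this arm is not played still count at $N_2$, so
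$$N_2-T'\ge(N_1-T)+(N_2-N_1-L)\,\mathbf 1\{T'\le L\}.$$
By (7), the contribution of this arm to $R(N_1)+R(N_2)$ is at least
$$B\big(T,\,2(N_1-L)\big)+B\big(T',\,N_2-N_1-L\big)-4L/n.$$
Apply (8) to the first term with parameters $(k,2c)$, and to the second with $(k+1,0)$. Letting $L\to\infty$ proves (b). □

### 3.2 The difficult setting

For $a>2$, put $h(u)=(a-2\max\{1,u\})^+$. Then
$$\int_0^{a/2}h(u)\,du=(a-2)+\frac{(a-2)^2}4=\frac{a^2-4}4.\tag{9}$$

**Theorem 2: DManAB setting.** *Fix $\epsilon\in(0,1)$ and let $N=n^{a+o(1)}$ with $a>2$. Every sequence of strategies satisfies*
$$\liminf\frac{R(N)}{n\log^2n}\ge\tfrac12(1-\epsilon)(a^2-4).$$

**Proof:** We use a change of measure, as in Lai (1987). The difference is that the prior leaves room only of order $1/n$ above the best competing arm.

**Step 1: reduction to one arm.** Put
$$V_i=\mathbb E[(\mu_i-p_i)^+T_i(N)\mid\mathcal O_i],\qquad V_i'=\mathbb E[(p_i-\mu_i)^+(N-T_i(N))\mid\mathcal O_i].$$
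We have $R(N)=\sum_i\mathbb EV_i$. The identity (7) also holds in this setting, and gives $R(N)\ge\sum_i\mathbb EV'_i$. Therefore
$$\Big(1+\frac1{\log n}\Big)R(N)\ge\sum_i\mathbb E\Big[V_i+\frac{V_i'}{\log n}\Big].$$

Fix an arm, condition on $\mathcal O$, and write $T=T_i(N)$. With probability tending to one,
$$\frac2{n\log n}\le\epsilon-\mu\le\frac{\log n}n.$$
It suffices to bound the bracket uniformly on this event. If $V'\ge\log^4n$, the bracket is at least $\log^3n$, which is more than we need. So assume $V'<\log^4n$.

**Step 2: the number of plays at each gap.** Fix a small $\eta>0$. For $u\in[\eta,a/2-\eta]$, put
$$\delta=n^{-u},\qquad p=\mu-\delta,\qquad\gamma=\frac{\min\{\delta,1/n\}}{\log n}.$$
The interval $[\mu+\gamma,\mu+2\gamma]$ lies in the support of the prior. By the bound on $V'$, it contains a point $p'$ with
$$P_{p'}(T\le N/2)\le\frac{2\log^4n}{N\gamma^2}=n^{-h(u)+o(1)}.$$
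Also $\mathrm{kl}(p,p')\sim\delta^2/(2\epsilon(1-\epsilon))$. Both estimates are uniform in $u$ and $\mu$.

If $\mathbb E_pT\le N/\log n$, then $P_p(T\le N/2)\ge1-2/\log n$, and (4) yields
$$\mathbb E_pT\ge\big(2\epsilon(1-\epsilon)h(u)-o(1)\big)\frac{\log n}{\delta^2}.$$
If $\mathbb E_pT>N/\log n$, the same bound holds because $\delta^{-2}\le n^{a-2\eta}$.

**Step 3: integration.** The prior has density $1/\epsilon$, and $|d\delta|/\delta=\log n\,|du|$. Hence
$$V\ge\Big(2(1-\epsilon)\int_\eta^{a/2-\eta}h(u)\,du-o(1)\Big)\log^2n.$$
Let $\eta\to0$ and use (9). □

## 4 Algorithms that match the bounds

Both algorithms attach to each arm an optimistic estimate $J\ge0$ of its failure probability, and play an arm with the smallest $J$. Ties are broken arbitrarily.

Call a play of arm $i$ from count $s\ge1$ *routine* if
$$q_i-J\ge\frac{\Delta_i}{\log n}>0\qquad\text{and}\qquad\sqrt J\ge\sqrt{q_i}-\frac{2\log n}{\sqrt s}.$$

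**Lemma.** *In the easy setting, let $E_1,\dots,E_n$ be events with $\max_iP(E_i)=O(n^{-b})$ for a fixed $b>0$. The routine plays of those arms $i$ for which $E_i$ holds have total expected cost $o(n)$.*

**Proof:** At a routine play, $\Delta_i/\log n\le q_i-J\le4\log n\sqrt{q_i/s}$. Hence $s\le16q_i\log^4n/\Delta_i^2$. A suboptimal arm has $q_i=x_i+\Delta_i$, so its routine plays cost at most
$$16\log^4n+\min\{N\Delta_i,\ 16x_i\log^4n/\Delta_i\}.$$
The first term, multiplied by $P(E_i)$, is $o(1)$. Given $x_i$, the variable $\Delta_i$ has density at most $1$ on $(0,1)$. Splitting at $1/N$, the second term has expectation at most $1/N+16\log^4n\log N/n=o(1)$. □

### 4.1 The STAIR algorithm

STAIR takes a nondecreasing sequence $H_1,H_2,\dots$, called its *clock*. At time $t$, an arm with count $s$ and $f$ failures has index
$$J=\begin{cases}\big(H_t\,w(s,f)\big)^{-1/(f+2)}&\text{if }s<\sqrt n\quad(\text{a young arm}),\\[1mm]\big((\sqrt f-\log n)^+\big)^2/s&\text{if }s\ge\sqrt n\quad(\text{an old arm}).\end{cases}$$

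The young index is the level at which the expected improvement over $H_t$ steps, as bounded in (6), equals the price of one more failure. This is a reservation value in the sense of Weitzman (1979). Chan & Hu (2018) apply the same balance to the prior to set their target. Separating a quick failure test from a longer test is also the idea behind the two-target algorithm of Bonald & Proutière (2013). Like FAILUCB, STAIR passes from failures to confidence bounds, but it does so for only a vanishing fraction of the arms.

**Theorem 3: EManAB setting.** *Fix an integer $k\ge1$.*

*(a) Under the assumptions of Theorem 1(a), STAIR with $H_t=N$ has $R(N)/n\to k+\varphi_k(c)$.*

*(b) Under the assumptions of Theorem 1(b), take $H_t=2N_1$ for $t\le N_1$ and $H_t=N_2$ afterwards. Then $(R(N_1)+R(N_2))/n\to2k+1+\varphi_k(2c)$.*

*(c) Let $\omega=\omega_n\to\infty$, however slowly. The anytime clock $H_t=\omega\max\{t,n^2\}$, which does not depend on $k$, gives $R(N)\sim kn$ whenever $n^{k+1}\ll N\ll n^{k+2}/\omega$.*

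**Proof:** By Theorem 1, only upper bounds are needed. Steps 1–3 apply to any clock with $H_1/n^2\to\infty$ and $H_N\le n^A$.

**Step 1: the index of the played arm is small.** Define
$$Q_j=\max\Big\{q_j,\ \max_{s<\sqrt n}\big(H_1w(s,F_j(s))\big)^{-1/(F_j(s)+2)}\Big\},\qquad m_i=\min_{j\ne i}Q_j.$$
The variable $m_i$ is $\mathcal O_i$-measurable, and $x_i\le m_i\le1$ for large $n$.

On $G$, an old arm satisfies $\sqrt q-2\log n/\sqrt s\le\sqrt J\le\sqrt q$. Thus on $G$ the index of arm $j$ never exceeds $Q_j$. Consequently the index $D_t$ of the arm played at time $t$ satisfies $D_t\le m_i$ for every $i$.

If $\tau_{j,1}\ge\sqrt n$, then $Q_j=\max\{q_j,\sqrt{2/H_1}\}$. Applying this to the arm that attains $x_i$ gives
$$P\big(m_i>\max\{x_i,\sqrt{2/H_1}\}\big)\le\sqrt n\,\mathbb Ex_i=n^{-1/2}.\tag{10}$$
In particular, $P(m_i=x_i)\to1$.

Put $\theta=\log^2n/n$. For large $n$, each arm independently has $q_j\le\theta$ and $\tau_{j,1}\ge\sqrt n$ with probability at least $\theta/2$. Such an arm has $Q_j\le\theta$. Hence the event that some $m_i$ exceeds $\theta$ is negligible. We bound the costs on the event that $G$ holds and all $m_i\le\theta$.

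Let $K=\lceil2A\rceil$. If $\tau_K<\sqrt n$, then for large $n$
$$H_NW_K\theta^{K+2}\le n^A(2\sqrt n\,\theta)^{K+1}<1.$$
At count $\tau_K$ such an arm has index above $\theta$ at all times up to $N$, so it is not played again. It follows that every young arm has at most $K$ failures, and that every old arm has $\tau_K\ge\sqrt n$.

**Step 2: plays of young arms.** A young arm can be played from count $\tau_f$ only if $H_NW_fm^{f+2}\ge1$. Its plays from counts in $[\tau_f,\tau_{f+1})$ cost at most $q(\tau_{f+1}-\tau_f)$. This quantity has mean $1$ given $q$, $\mathcal O$ and the first $\tau_f$ entries. The expected cost of all young plays is therefore at most
$$n\sum_{f=0}^KP\big(H_NW_fm^{f+2}\ge1\big).$$

**Step 3: plays of old arms.** The routine ones cost $o(n)$, by the Lemma with $E_i=\{\tau_{i,K}\ge\sqrt n\}$.

Put $\eta=1/\log n$, and consider a non-routine play of a suboptimal old arm $i$ at time $t$. Then
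$$D_t>q^*+(1-\eta)\Delta_i.$$
The best arm $j$ has index at least $D_t>q_j$, so it is young. Let $f\le K$ be its number of failures, and put $\ell=(H_tW_{j,f})^{-1/(f+2)}$. Since $w$ increases with the count,
$$\ell\ge D_t>(1-\eta)q_i\ge(1-\eta)x_j.$$
Also $D_t\le m_j$. Hence
$$\Delta_i\le\frac{(\min\{\ell,m_j\}-q_j)^+}{1-\eta}\,\mathbf 1\{\ell>(1-\eta)x_j\}.$$

Sum the right side over all $j$, all $f\le K$ and all $t\le N$. Then apply the upper bound in (6) at time $\tau_{j,f}$. With $x'=(1-\eta)x$, and adding Step 2, we obtain
$$\frac{R(N)}n\le\sum_{f=0}^K\mathbb E\Big[\mathbf 1\{H_NW_fm^{f+2}\ge1\}+\frac{S_f}{1-\eta}\Big]+o(1),\tag{11}$$
where
$$S_f=\sum_{t=1}^N\min\Big\{\frac1{H_t},\,W_fm^{f+2}\Big\}\,\mathbf 1\{H_tW_f(x')^{f+2}<1\}.$$

**Step 4: the three clocks.** The pair $(nx',nm)$ is independent of $W_f$ and tends in law to $(\xi,\xi)$. Put $\rho=cW_k\xi^{k+2}$, which has no atoms in $(0,\infty)$. In cases (a) and (b) we have $S_f\le3/2$, so we may pass to the limit under the expectation in (11).

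(a) The bracket in (11) tends in law to $1$ for $f<k$ and to $0$ for $f>k$. For $f=k$ it tends to
$$\mathbf 1\{\rho\ge1\}+\rho\,\mathbf 1\{\rho<1\}=\min\{1,\rho\}.$$
The expectations sum to $k+\varphi_k(c)$.

(b) At both horizons, the limits for $f\ne k$ are as in (a). For $f=k$, the limit is $\mathbf 1\{2\rho\ge1\}+\rho\,\mathbf 1\{2\rho<1\}$ at $N_1$, and $1+\rho\,\mathbf 1\{2\rho<1\}$ at $N_2$. These add up to $1+\min\{1,2\rho\}$, so the total is $2k+1+\varphi_k(2c)$.

(c) Since $H_N/n^{k+2}\to0$, the indicator terms in (11) contribute at most $k+o(1)$. It remains to show that $\mathbb ES_f\to0$.

Put $u=W_fm^{f+2}$ and $v=W_f(x')^{f+2}$, so that $v\le u$. Each summand of $S_f$ is nonincreasing in $H_t$, and $H_t\ge\omega t$. Therefore
$$S_f\le\int_0^{1/(\omega v)}\min\Big\{\frac1{\omega t},u\Big\}\,dt=\frac{1+(f+2)\log(m/x')}\omega.$$
For large $n$ we have $\sqrt{2/H_1}\le1/n$. By (10) and the Cauchy–Schwarz inequality,
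$$\mathbb E\log\frac mx\le\mathbb E\Big(\log\frac1{nx}\Big)^++n^{-1/4}\big(\mathbb E\log^2x\big)^{1/2}=O(1),$$
because $x$ has density at most $n$. Thus $\mathbb ES_f=O(1/\omega)$. □

Theorems 1(a) and 3(a) together prove (1).

### 4.2 One anytime algorithm for both settings

Use the kl-UCB index of Garivier & Cappé (2011),
$$U(s,t)=\max\{u\in[\hat p_s,1]:\ s\,\mathrm{kl}(\hat p_s,u)\le g(s,t)\},\qquad U(0,t)=1,$$
with the exploration rate
$$g(s,t)=\Big(\log\frac t{n^2+s}\Big)^++5\log\log n.\tag{12}$$
At time $t$, play an arm with the largest $U$, that is, with the smallest $J=1-U$. Dividing by the count $s$ goes back to Lai (1987) and to the kl-UCB$^+$ rule analysed by Kaufmann (2018). The change here is the term $n^2$.

**Theorem 4: both settings.** *Let $N=n^{a+o(1)}$ with $a>2$, and use the rule (12).*

*(a) In the DManAB setting, for every fixed $\epsilon\in(0,1)$, $R(N)\sim\frac12(1-\epsilon)(a^2-4)\,n\log^2n$.*

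*(b) In the EManAB setting, if $a$ is not an integer, $R(N)\sim(\lceil a\rceil-2)\,n$.*

**Proof:** By Theorems 1 and 2, only upper bounds are needed. Fix $\eta\in(0,1/2)$. Constants may depend on $a$, $\epsilon$ and $\eta$. Steps 1 and 2 cover both settings, with $\epsilon=1$ in the easy one.

**Step 1: indices rarely fall low.** Put $Z_j(t)=\min_{0\le s\le N}U_j(s,t)$, which is nondecreasing in $t$. The index of the arm played at time $t$ is at least $\max_jZ_j(t)$.

By (5) with $d=5\log\log n$, we have $P_p(Z(1)<p)\le1/2$ for large $n$. Hence, for $0<\gamma\le\epsilon$,
$$P\Big(\max_{l\ne j}Z_l(1)<\epsilon-\gamma\Big)\le(1-\gamma/2)^{n-1}\le e^{-n\gamma/3}.\tag{13}$$

Next suppose that $U(s,t)<p-\gamma$. Then $\hat p_s<p-\gamma$. Using (3) and the bound $(n^2+s)e^{-2s\gamma^2}\le n^2+\gamma^{-2}$, we get
$$s\,\mathrm{kl}(\hat p_s,p)>g(s,t)+2s\gamma^2\ge g(\gamma^{-2},t).$$
So (5) gives, for all $p$ and all $t\le N$,
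$$P_p\big(Z(t)<p-\gamma\big)\le C\,\frac{n^2+\gamma^{-2}}{t\log^3n}.\tag{14}$$

**Step 2: low plays cost $O(n/\log n)$.** Call a play of arm $i$ *low* if its index is below $\max_jp_j-\eta\Delta_i$. Plays with $\Delta_i\le1/N$ cost at most $1$ in total. Cover the other gaps by $O(\log n)$ dyadic intervals $(\gamma,2\gamma]$ with $\gamma<\epsilon$.

Suppose a low play with gap in $(\gamma,2\gamma]$ occurs at time $t$. Then the best arm $j$ satisfies
$$\mu_j<p_j\le\mu_j+2\gamma,\qquad Z_j(t)<p_j-\eta\gamma,\qquad\max_{l\ne j}Z_l(1)<\epsilon-\eta\gamma.$$
Condition on $\mathcal O_j$, apply (13) and (14), and sum over $j$. The expected cost for this $t$ and $\gamma$ is at most
$$2\gamma\cdot n\cdot\frac{2\gamma}\epsilon\cdot C\,\frac{n^2+(\eta\gamma)^{-2}}{t\log^3n}\,e^{-n\eta\gamma/3}=O\Big(\frac n{t\log^3n}\Big).$$
Summing over $\gamma$ and $t\le N$ gives $O(n/\log n)$.

**Step 3: the other plays, difficult setting.** Consider an arm with $\delta=\mu-p>0$. A play from count $s$ that is not low requires $U(s,N)\ge\mu-\eta\delta$.

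By Hoeffding's inequality, the expected number of $s\ge1$ with $\hat p_s>p+\eta\delta$ is $O(\delta^{-2})$. The number of counts $s\le\delta^{-2}$ is also $O(\delta^{-2})$. At any remaining count, such a play requires
$$s\,\mathrm{kl}(p+\eta\delta,\ \mu-\eta\delta)\le g(\delta^{-2},N).$$
Since $r(1-r)\le\epsilon(1-p)$ on $[p,\mu]$, this divergence is at least $(1-2\eta)^2\delta^2/(2\epsilon(1-p))$.

Now $1-p=(1-\epsilon)+(\epsilon-\mu)+\delta$, and $\mathbb E(\epsilon-\mu)\le1/n$. Given $\mu$, the gap has density at most $1/\epsilon$, so gaps below $N^{-1/2}$ cost $O(1)$ per arm. The expected cost per arm of the plays that are not low is therefore at most
$$O(\log n)+\frac2{(1-2\eta)^2}\int_{N^{-1/2}}^1\Big(1-\epsilon+\frac1n+\delta\Big)\,g(\delta^{-2},N)\,\frac{d\delta}\delta.$$
The terms $1/n$ and $\delta$ contribute $O(\log n)$. For $\delta=n^{-u}$ we have $g(\delta^{-2},N)=(h(u)+o(1))\log n$, uniformly in $u$. Using (9) and then letting $\eta\to0$ proves (a).

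**Step 4: the other plays, easy setting.** Put $k=\lceil a\rceil-2$, so that $k>a-2$. Choose $b\in(0,1)$ with $k(1-b)>a-2$. By (13), outside a negligible event every played arm has $J\le\theta=\log^2n/n$.

If $s=\tau_k\le n^b$, then for large $n$ we have $k/s>\theta$ and
$$s\,\mathrm{kl}(k/s,\theta)\ge k\log\frac k{s\theta}-k\ge\big(k(1-b)-o(1)\big)\log n>g(s,N).$$
At count $\tau_k$ such an arm has $J>\theta$ at all times up to $N$, so it is not played again. Its total cost is at most $q\tau_k$, and $\mathbb E[q\tau_k]=k$.

It remains to treat the arms for which $E_i=\{\tau_{i,k}>n^b\}$ holds. This event has probability $O(n^{-b})$, so the first plays of these arms cost $o(n)$ in expectation. On $G$, since $g\le\log^2n$, every count $s\ge1$ satisfies
$$\sqrt J\ge\sqrt{F(s)/s}-\sqrt{g/s}\ge\sqrt q-2\log n/\sqrt s.\tag{15}$$
A play that is not low has $q_i-J\ge(1-\eta)\Delta_i$. Hence every later suboptimal play is low or routine. By Step 2 and the Lemma, these plays cost $o(n)$, which proves (b). □

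Theorems 2 and 4(a) together prove (2).

## 5 Comparison with standard index rules

The usual kl-UCB rate is $\log t$, up to an iterated logarithm. Chan & Hu (2019) propose $\log(t/n)$ when there are many arms. In the easy setting, both are suboptimal by whole failures per arm.

**Proposition 5: EManAB setting.** *Let $N=n^{a+o(1)}$ with $a>2$ not an integer, and let $r\in\{0,1\}$. Replace (12) by any rate satisfying $\log(t/n^r)\le g\le\log^2n$ for $N/2\le t\le N$. Then $\liminf R(N)/n\ge\lceil a\rceil-r$.*

**Proof:** Let $E$ be the event that $G$ holds and $q^*\ge1/(n\log n)$. Its probability tends to one.

At some time $t\ge N/2$, an arm is played from a count $s\ge N/(3n)$. On $E$, (15) shows that its index $J$ exceeds $z=1/(2n\log n)$ for large $n$. At that time every arm has $J>z$. Its count $s$ and number of failures $f$ therefore satisfy $f/s>z$ and
$$\log\frac N{2n^r}\le s\,\mathrm{kl}(f/s,z)\le f\log\frac1z.$$
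For large $n$ this forces $f\ge k'$, where $k'=\lceil a\rceil-r$. For every fixed $L$ it follows that
$$R(N)/n\ge\mathbb E[q\,(\tau_{k'}\wedge L)]-L\,P(E^c)-L\,\mathbb Eq^*.$$
Let $n\to\infty$ and then $L\to\infty$, using $\mathbb E[q\tau_{k'}]=k'$. □

For example, at $N=n^{5/2}$ the optimal regret is asymptotic to $n$. The rate $\log(t/n)$ pays asymptotically at least $2n$, and the rate $\log t$ at least $3n$.

## 6 Conclusion

For uniform priors, large $n$ and polynomial horizons $N\gg n^2$, the results give the following picture.

- In the easy setting, the optimal regret is $k$ failures per arm for $n^{k+1}\ll N\ll n^{k+2}$. STAIR attains it, and also attains the optimum on the steps when $N$ is known.
- Every anytime strategy loses a constant factor on each step or on the plateau after it.
- In the difficult setting, for $N=n^{a+o(1)}$ with $a>2$, the optimal regret is larger by a factor of order $\log^2n$ and varies smoothly with $a$.
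- For non-integer $a>2$, the player need not know which setting holds, since the rate (12) is asymptotically optimal in both.

The statements are asymptotic, and we make no claim about the values of $n$ at which the plateaus become visible. Two ranges remain open: $N=n^{2+o(1)}$ in the difficult setting, and the superpolynomial horizons over which the staircase must give way to Lai's $\log^2N$ law.
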